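# The Optimal Number of Batches for Risk-Averse PDE-Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many optimization steps an elliptic optimal control problem with the entropic risk measure requires when importance sampling is perfect. In each step, a method selects a control and receives $N$ independent samples of the exponentially tilted coefficient, together with an estimate of the objective. Let $\theta$ be the risk-aversion parameter and $\varepsilon$ the accuracy, and let $N$ exceed a fixed power of $2\theta/\varepsilon$. Up to constant factors, the optimal number of steps in $d$ space dimensions is
$$1+\min\Big\{\big(\theta/\log N\big)^{\frac{d}{2d+2s}},\ \varepsilon^{-\frac{2d}{d+2s}}\Big\},$$
with $s=1$ for bounded and $s=2$ for Lipschitz coefficients. The lower bound holds for scalar diffusion equations and all randomized methods.

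## 1 Introduction

Controls for systems described by partial differential equations (PDEs) often have to be fixed before the material parameters are known. If rare parameter values cause large losses, the expected cost is replaced by a risk measure. The entropic risk measure is a common choice, since it is smooth and moves from the mean to the worst case as its parameter $\theta$ grows [1, 2, 3].

Baumgarten, Guth, Schneiderhan and Vanzan [1] solve such problems by multilevel stochastic gradient descent (MLSGD). Each step draws a batch of coefficients, distributes it over many processors, and ends with a global update of the control. In their experiments, batches grow with $\theta$ and fewer steps fit into the time budget. They respond with more processors, and they list importance sampling among the directions for future work. Adaptive exponential reweighting has recently been studied for the conditional value-at-risk in [4].

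Both remedies improve the individual batch, but the steps still have to be taken one after another. We therefore ask: *if importance sampling were perfect, how many steps would remain necessary, and how many of them could be saved by larger batches?*

The gradient of the objective has a Lipschitz constant of order $\theta$. Hence the analysis in [1] gives $O(\theta^2\log\varepsilon^{-1})$ steps, and Nesterov's acceleration [5] gives $O(\theta^{1/2}\log\varepsilon^{-1})$. The closest earlier work is that of Carmon et al. They show that about $(R/r)^{2/3}$ minimizations over balls of radius $r$ are needed to locate a minimizer at distance $R$ [6], and they implement such minimizations for softmax objectives by reweighting samples drawn at the center [7]. These bounds do not use the smoothing property of a PDE.

Spectral decay is exploited in [8] for quadratics and for functions with Lipschitz Hessians. Cutting planes are combined with gradient methods in [9], and adapted to approximately low-dimensional gradients in [10]. If all scenarios and their probabilities are listed explicitly, the number of communication rounds need not depend on the risk measure [11]. To our knowledge, the dependence on $\theta$ and on the batch size has not been determined in the sampling setting.

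This paper makes three contributions.

First, we give a method that needs $O((\theta/\log N)^{d/(2d+2s)})$ batches when $\log N\le\theta$, with no factor $\log\varepsilon^{-1}$. In three dimensions the exponent is $3/10$ for Lipschitz coefficients and $3/8$ for bounded ones. The method builds on local reweighting [7], accelerated level methods [12] and the method of inscribed ellipsoids [13].

Second, we prove a matching lower bound for diffusion problems. It allows unlimited memory and arbitrarily many PDE solves between batches. The construction uses a smooth version of the neutral inclusions of Hashin and Shtrikman [14], and a random version of the offsets in Nemirovski's lower bound [15].

Third, we identify the accuracy at which the dependence on $\theta$ saturates. This gives the optimal order jointly in $\theta$, $N$ and $\varepsilon$.

Section 2 introduces the problem and states the main result. Section 3 presents and analyzes the method, and Section 4 proves the lower bound. Section 5 discusses the scope of the results.

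## 2 Risk-Averse PDE-Constrained Optimization

Let $\mathcal D=(0,1)^d$ and $U=L^2(\mathcal D)$, with norm $\|\cdot\|$. We consider the coefficient classes
$$\mathcal A_1=\{a\in L^\infty(\mathcal D):\tfrac12\le a\le2\},\qquad \mathcal A_2=\{a\in\mathcal A_1:\|\nabla a\|_{L^\infty}\le1\}.$$
For $a\in\mathcal A_1$, let $S_au\in H^1_0(\mathcal D)$ solve $-\nabla\cdot(a\nabla S_au)=u$. The operator $S_a$ is self-adjoint on $U$ and has norm at most $2/\pi^2<1$.

Fix a target $g$ with $\|g\|\le1$ and a nonempty, closed, convex subset $U_{\rm ad}$ of the unit ball of $U$. The misfit is
$$\Phi(a,u)=\tfrac12\|S_au-g\|^2 .$$
The coefficient $a$ is random with values in $\mathcal A_s$, where $s\in\{1,2\}$. We denote its law by $\mathbb P$.

### 2.1 Entropic risk measure

For $\theta\ge1$ and $\lambda>0$, we minimize over $U_{\rm ad}$ the functional
$$\mathcal J(u)=\varrho(u)+\frac\lambda2\|u\|^2,\qquad \varrho(u)=\frac1\theta\log\mathbb E\big[e^{\theta\Phi(a,u)}\big].$$
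Since $\varrho$ is convex, there is a unique minimizer $u^\star$. With $\mathcal J^\star=\mathcal J(u^\star)$,
$$\mathcal J(u)-\mathcal J^\star\ge\tfrac\lambda2\|u-u^\star\|^2\qquad(u\in U_{\rm ad}).\tag{2.1}$$
The *tilted law* at a control $v$ is
$$\pi_v(\mathrm da)=e^{\theta(\Phi(a,v)-\varrho(v))}\,\mathbb P(\mathrm da).$$
It is the importance distribution with zero variance for the expectation in $\varrho(v)$. Moreover, $\nabla\mathcal J(v)=\mathbb E_{\pi_v}[q]+\lambda v$, where $q=S_a(S_av-g)$ is the adjoint state.

The PDE enters our upper bound through one estimate. Let $\Lambda=(-\Delta)^{-s}$ with Dirichlet boundary conditions, and set $\|u\|_-=\langle u,\Lambda u\rangle^{1/2}$.

**Lemma 2.1.** *With $\mu=s/d$ and $\Gamma=8$, the eigenvalues of $\Lambda$ satisfy $\ell_j\le j^{-2\mu}$, and*
$$|\Phi(a,u)-\Phi(a,u')|\le\Gamma\|u-u'\|_-\qquad(a\in\mathcal A_s,\ u,u'\in U_{\rm ad}).\tag{2.2}$$

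*Proof.* The eigenvalues of $-\Delta$ are $\pi^2|k|^2$ with $k\in\mathbb N^d$, and at most $t^d$ indices satisfy $|k|\le t$. Thus the $j$-th eigenvalue is at least $j^{2/d}$.

The gradient of $\Phi(a,\cdot)$ at $u$ is $q=S_af$, where $f=S_au-g$ and $\|f\|\le2$. The energy estimate gives $\|\nabla q\|\le2$. For $s=2$, the identity $-\Delta q=(f+\nabla a\cdot\nabla q)/a$ gives $\|\Delta q\|\le8$. In both cases $\|\Lambda^{-1/2}q\|\le8$, which implies (2.2). ∎

In particular, $\|u\|_-\le\|u\|$, and $\varrho$ also satisfies (2.2).

### 2.2 Batch methods

A *batch of size $N$ at $v\in U_{\rm ad}$* consists of

- independent coefficient fields $a_1,\dots,a_N$ with law $\pi_v$, and
- a number $\widehat{\mathcal J}$ with $|\widehat{\mathcal J}-\mathcal J(v)|\le1/N$.

The number $\widehat{\mathcal J}$ supplies the normalizing constant of $\pi_v$, and its error is arbitrary within the stated bound. Similar sampling oracles are used in the study of partition functions [16].

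A *batch method* knows all data except $\mathbb P$. It chooses the controls $v$ adaptively, possibly at random, and may perform any computation between batches. Since $\Phi(a,0)$ does not depend on $a$, we have $\pi_0=\mathbb P$. Plain sampling as in [1] is therefore the case $v=0$. Define
$$K(\theta,N,\varepsilon)=\min\Big\{\Big(\frac\theta{\log N}\Big)^{\frac d{2d+2s}},\ \varepsilon^{-\frac{2d}{d+2s}}\Big\}.$$

**Theorem 2.2.** *There are constants $c,C,C_0>0$, depending only on $d$, $s$ and $\lambda$, such that the following holds for all $\theta\ge1$ and $\varepsilon\in(0,1]$.*

*(a) Let $N\ge(2\theta/\varepsilon)^{C_0}$. For every $g$ and $U_{\rm ad}$, there is a method with at most $C(1+K)$ batches whose output satisfies $\|\hat u-u^\star\|\le\varepsilon$ with probability at least $1-1/N$, for every law on $\mathcal A_s$.*

*(b) Let $N\ge\max\{2,\theta\}$. There are $g$ and $U_{\rm ad}$, depending only on $d$, for which every method that achieves $\|\hat u-u^\star\|\le\varepsilon$ with probability at least $1/2$ for every law on $\mathcal A_s$ needs at least $cK-1$ batches.*

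## 3 Convergence Analysis

This section uses only the convexity of $\Phi(a,\cdot)$ and the conclusions of Lemma 2.1, for arbitrary $\mu>0$ and $\Gamma\ge1$. The symbol $\lesssim$ hides constants depending on $\mu$, $\Gamma$ and $\lambda$. We set
$$r=\min\Big\{1,\frac{\log N}{32\Gamma\theta}\Big\},\qquad \eta=N^{-\min\{1,\mu\}/8}.$$

### 3.1 A convex model from one batch

We show that a batch at $v$ determines $\mathcal J$ up to $\eta$ within weak distance $r$ of $v$. To control the model farther away, we truncate the exponential. Let $A=\frac18\log N$ and
$$\varphi(x)=e^x\quad(x\le A),\qquad\varphi(x)=e^A(1+x-A)\quad(x>A).$$
This function is convex and strictly increasing, and $\varphi\le\exp$. For $y\in U_{\rm ad}$, put
$$D_i(y)=\widehat{\mathcal J}+\Phi(a_i,y)-\Phi(a_i,v)+\tfrac\lambda2\big(\|y\|^2-\|v\|^2\big).$$
Let $m(y)$ be the unique solution $b$ of
$$\frac1N\sum_{i=1}^N\varphi\big(\theta(D_i(y)-b)\big)=1.$$
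Thus $m$ is an empirical shortfall risk in the sense of [17]. Its epigraph is the set on which the left-hand side is at most one, so it is closed and convex.

**Lemma 3.1.** *Let $\theta\eta\le1$, let $N$ be sufficiently large in terms of $\mu$ and $\Gamma$, and fix $p\in U_{\rm ad}$ before the batch is drawn. With probability at least $1-N^{-2}$,*
$$m(p)\le\mathcal J(p)+\eta,\tag{3.1}$$
$$m(y)\ge\mathcal J(y)-\eta\quad\text{for all }y\in U_{\rm ad}\text{ with }\|y-v\|_-\le r,\tag{3.2}$$
$$m(y)\ge\mathcal J(y)-\eta-2\Gamma\|y-v\|_-\quad\text{for all }y\in U_{\rm ad}.\tag{3.3}$$

*Proof.* Set $Y_i(y)=\theta\,[\Phi(a_i,y)-\Phi(a_i,v)-\varrho(y)+\varrho(v)]$. Then
$$D_i(y)=\mathcal J(y)+\big(\widehat{\mathcal J}-\mathcal J(v)\big)+Y_i(y)/\theta,\qquad\mathbb E\,e^{Y_i(y)}=1.$$
The function $Y_i$ vanishes at $v$ and is $2\Gamma\theta$-Lipschitz for $\|\cdot\|_-$. We may assume $1/N\le\eta/2$ and $A\ge1$. Put $\kappa=\theta\eta/2\le1/2$.

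Inequality (3.3) follows from $m\ge\min_iD_i$.

For (3.1), take $b=\mathcal J(p)+\eta$, so that $\theta(D_i(p)-b)\le Y_i(p)-\kappa$. The variables $\varphi(Y_i(p)-\kappa)$ have mean at most $e^{-\kappa}\le1-\kappa/2$ and lie in $[0,5\Gamma\theta N^{1/8}]$. By Hoeffding's inequality, their average exceeds one with probability at most
$$\exp\big(-N^{3/4}\eta^2/(200\Gamma^2)\big)\le\exp\big(-N^{1/2}/(200\Gamma^2)\big).$$
If the average does not exceed one, then $m(p)\le b$.

For (3.2), let $B=\{y\in U_{\rm ad}:\|y-v\|_-\le r\}$ and $\delta=\eta/(8\Gamma)$. Project onto the first $k=\lceil(4/\delta)^{1/\mu}\rceil$ eigenvectors of $\Lambda$, and cover the $k$-dimensional unit ball at scale $\delta/4$. This yields a $\delta$-net of $B$ for $\|\cdot\|_-$, contained in $B$, with at most $(1+8/\delta)^k$ points. The logarithm of this number is $O(N^{1/8}\log N)$.

On $B$ we have $|Y_i|\le A/2$, so $e^{Y_i}\le N^{1/16}$. At each net point, Hoeffding's inequality gives $N^{-1}\sum_ie^{Y_i}\ge1-\kappa/4$, except with probability $\exp(-N^{5/8}/32)$. If this holds at all net points, then
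$$N^{-1}\sum_ie^{Y_i(y)}\ge e^{-\kappa/2}(1-\kappa/4)\ge e^{-\kappa}\qquad(y\in B).$$
For $b=\mathcal J(y)-\eta$, we have $\theta(D_i(y)-b)\ge Y_i(y)+\kappa$ and $Y_i(y)+\kappa\le A$. The average defining $m(y)$ is therefore at least one at $b$, and $m(y)\ge b$. For large $N$, the failure probabilities sum to at most $N^{-2}$. ∎

### 3.2 Localization by inscribed ellipsoids

Consider the following game. A player proposes points $w_1,w_2,\dots\in U_{\rm ad}$. Each proposal $w_t$ is answered by a *cut* $h_t=\Lambda^{1/2}e_t$ with $\|e_t\|=1$. The next lemma adapts the method of [13] to a Hilbert space.

**Lemma 3.2.** *Given $z_0\in U$ and $R,\rho>0$, there is a strategy with the following property. Suppose that some $u\in U_{\rm ad}$ satisfies $\|u-z_0\|\le R$ and $\langle h_i,u-w_i\rangle\ge\rho$ for all $i\le t$. Then a next proposal exists, and*
$$t\le5(1+2\mu)(R/\rho)^{2/(1+2\mu)}.$$

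*Proof.* Let $k=(R/\rho)^{2/(1+2\mu)}$ and $\sigma=\rho k^\mu$, so that $R^2/\sigma^2=k$. Consider pairs $(w,Q)$, where $w\in U_{\rm ad}$, $Q$ is self-adjoint, $0\prec Q\preceq I$, and $I-Q$ has finite rank. Write $|h|_Q=\langle h,Qh\rangle^{1/2}$. A pair is *admissible* after $t$ cuts if
$$\langle h_i,w-w_i\rangle\ge\sigma|h_i|_Q\qquad(i\le t).$$
Let $\Psi_t\le0$ be the supremum over admissible pairs of
$$\Psi(w,Q)=\log\det Q-\|w-z_0\|^2/\sigma^2 .$$
This is a concave maximization in $(w,Q^{1/2})$. The strategy selects an admissible pair with $\Psi(w,Q)\ge\Psi_t-1/30$ and proposes $w$.

*Step 1: $\Psi_{t+1}\le\Psi_t-1/5$.* By scaling, assume $\sigma=1$. Let $(w,Q)$ be the selected pair and $h$ the new cut. Let $(w',Q')$ be admissible after this cut, and put $\bar w=(w+w')/2$ and $e=(w'-w)/2$.

We work in a finite-dimensional subspace containing $e$, all cuts, and the ranges of $I-Q$ and $I-Q'$. Write $Q=XX^{\mathsf T}$ and $Q'=XD^2X^{\mathsf T}$, with $D$ positive and diagonal. The geometric mean $G=XDX^{\mathsf T}$ satisfies
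$$|x|_G^2\le|x|_Q|x|_{Q'},\qquad G\preceq I,\qquad(\det G)^2=\det Q\,\det Q'.$$
For $i\le t$, let $\alpha=\langle h_i,w-w_i\rangle$ and $\alpha'=\langle h_i,w'-w_i\rangle$. Then $\alpha\alpha'\ge|h_i|_G^2$, and
$$\langle h_i,\bar w-w_i\rangle^2=\alpha\alpha'+\langle h_i,e\rangle^2=\tfrac14\big(\alpha^2+\alpha'^2+2\alpha\alpha'\big).$$
Consequently, $(\bar w,Q_1)$ and $(\bar w,Q_2)$ are admissible after $t$ cuts, where $Q_1$ is $G+ee^{\mathsf T}$ with its eigenvalues capped at one, and $Q_2=\frac14(Q+Q'+2G)$.

At most one eigenvalue of $G+ee^{\mathsf T}$ exceeds one, and it is at most $1+\|e\|^2$. Capping therefore lowers $\log\det$ by at most $\|e\|^2$. Passing to the midpoint $\bar w$ gains exactly $\|e\|^2$ in the quadratic term of $\Psi$. With $\bar\Psi=\frac12(\Psi(w,Q)+\Psi(w',Q'))$, we obtain
$$\Psi(\bar w,Q_1)\ge\bar\Psi+\log\big(1+\langle e,G^{-1}e\rangle\big),\qquad\Psi(\bar w,Q_2)\ge\bar\Psi+\sum_j\log\frac{(1+D_{jj})^2}{4D_{jj}}.$$
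Every term of the last sum is nonnegative. If $|h|_{Q'}\le\frac12|h|_Q$, then some $D_{jj}\le\frac12$, and the sum is at least $\log\frac98$. Otherwise, the new constraint $\langle h,e\rangle\ge\frac12|h|_{Q'}$ gives
$$\langle e,G^{-1}e\rangle\ge\frac{\langle h,e\rangle^2}{|h|_G^2}\ge\frac{|h|_{Q'}}{4|h|_Q}\ge\frac18 .$$
In both cases $\Psi_t\ge\bar\Psi+\log\frac98$. Hence
$$\Psi(w',Q')\le\Psi_t+\tfrac1{30}-2\log\tfrac98\le\Psi_t-\tfrac15 .$$

*Step 2: a lower bound for $\Psi_t$.* Let $Q^\star$ be diagonal in the eigenbasis of $\Lambda$, with entries $\min\{1,\rho^2/(\sigma^2\ell_j)\}$. Only finitely many entries differ from one. Since $\sigma|h_i|_{Q^\star}\le\rho$, the pair $(u,Q^\star)$ is admissible. Furthermore,
$$-\Psi(u,Q^\star)\le2\mu\sum_{j\le k}\log(k/j)+k\le(1+2\mu)k .$$
Together with $\Psi_t\le-t/5$, this proves the claim. ∎

### 3.3 Optimization method and complexity

The method maintains a control $z$ and an upper bound $b$ for $\mathcal J(z)$. Each stage halves a known bound $E$ on $b-\mathcal J^\star$.

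**Algorithm 1 (one stage).** The input is $(z,b,E)$ and a step size $\tau\in(0,1]$. Set
$$R=\sqrt{2E/\lambda},\qquad\bar r=\max\{r,\tau E/(32\Gamma)\},\qquad\rho=\bar r/\tau .$$
Start the strategy of Lemma 3.2 with $z_0=z$. Repeat the following steps
$$T_E=\big\lceil4/\tau+5(1+2\mu)(R/\rho)^{2/(1+2\mu)}\big\rceil$$
times, and then return $(z,b)$. Return early if there is no proposal or if the set $\mathcal S$ is empty.

1. For the current proposal $w$, draw a batch at $v=(1-\tau)z+\tau w$.
2. Let $y$ minimize $\|y-v\|_-$ over $\mathcal S=\{x\in U_{\rm ad}:m(x)\le b-\tau E/4\}$.
3. If $\|y-v\|_-\le\bar r$, take a *descent step*: replace $(z,b)$ by $(y,\,b-\tau E/8)$ and keep $w$.
4. Otherwise, answer $w$ with the cut $h=\Lambda(y-v)/\|y-v\|_-$.

The minimizer in step 2 exists because $\mathcal S$ is weakly compact.

**Proposition 3.3.** *Let $\eta\le\tau E/16$, and let the input satisfy $\mathcal J(z)\le b\le\mathcal J^\star+E$. Suppose that (3.1)–(3.3) hold for each batch, with $p=(1-\tau)z+\tau u^\star$ for the current $z$. Then the output satisfies $\mathcal J(z)\le b\le\mathcal J^\star+E/2$.*

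*Proof.* In a descent step, either (3.2) or (3.3) gives
$$\mathcal J(y)\le m(y)+\eta+\tau E/16\le b-\tau E/8 .$$
Thus $\mathcal J(z)\le b$ is preserved.

Suppose that the output has $b>\mathcal J^\star+E/2$. Since $b$ never increases, this inequality holds throughout the stage, and there are fewer than $4/\tau$ descent steps. By convexity, in every step,
$$\mathcal J(p)\le b-\tau(b-\mathcal J^\star)\le b-\tau E/2 .$$
So $p\in\mathcal S$ by (3.1). If the step produces a cut, the optimality condition for the projection $y$ yields
$$\tau\langle h,u^\star-w\rangle=\langle h,p-v\rangle\ge\|y-v\|_->\bar r .$$
Moreover, $\|u^\star-z_0\|\le R$ by (2.1). Lemma 3.2 therefore applies with $u=u^\star$. The stage does not return early, and it has fewer than $T_E$ descent steps and cuts in total. This is a contradiction. ∎

**Theorem 3.4.** *There is $C_0=C_0(\mu,\Gamma,\lambda)$ such that, for $N\ge(2\theta/\varepsilon)^{C_0}$, accuracy $\varepsilon$ is attained with probability at least $1-1/N$ using*
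$$T\lesssim\min\big\{r^{-1/(2+2\mu)},\ \varepsilon^{-2/(1+2\mu)}\big\}$$
*batches.*

*Proof.* Draw one batch at an arbitrary $z\in U_{\rm ad}$ and set $b=\widehat{\mathcal J}+1/N$. Then $\mathcal J(z)\le b\le\mathcal J^\star+E_0$ with $E_0=2\Gamma+\lambda/2+1$.

Run Algorithm 1 with $E=E_0,E_0/2,\dots$ as long as $R=\sqrt{2E/\lambda}>\max\{\varepsilon,r\}$. The step size depends on the position of $R$ relative to
$$R_c=r^{(1+2\mu)/(4+4\mu)}\in[r,1].$$

- If $R\ge R_c$, take $\tau=1$. Then $\rho\ge\lambda R^2/(64\Gamma)$, so $T_E\lesssim R^{-2/(1+2\mu)}$.
- If $r<R<R_c$, take $\tau=(r/R)^{2/(3+2\mu)}$. Then $\rho\ge r/\tau$ gives $(R/\rho)^{2/(1+2\mu)}\le1/\tau$, so $T_E\lesssim(R/r)^{2/(3+2\mu)}$.

Both bounds equal $r^{-1/(2+2\mu)}$ at $R=R_c$, and both decrease geometrically away from $R_c$. The stages of the first kind therefore use $O(\max\{R_c,\varepsilon\}^{-2/(1+2\mu)})$ batches. Those of the second kind occur only if $\varepsilon<R_c$, and they use $O(r^{-1/(2+2\mu)})$ batches.

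Every stage has $\tau E\ge\lambda r^2/2$. Since $r\ge1/(32\Gamma\theta)$, a sufficiently large $C_0$ ensures the hypotheses of Lemma 3.1, as well as
$$\eta\le\min\{\lambda r^2/32,\ \lambda\varepsilon^2/4\}.$$
On the events of Lemma 3.1, Proposition 3.3 and (2.1) show that the last stage ends with $\|z-u^\star\|\le\max\{\varepsilon,r\}$.

If $\varepsilon\ge r$, return $z$. Otherwise, draw one more batch at $z$, and return a minimizer $\hat u$ of $m$ over $\{y\in U_{\rm ad}:\|y-z\|_-\le r\}$. This set contains $u^\star$. By (3.2), and by (3.1) with $p=u^\star$,
$$\mathcal J(\hat u)\le m(\hat u)+\eta\le m(u^\star)+\eta\le\mathcal J^\star+2\eta .$$
Hence $\|\hat u-u^\star\|\le\varepsilon$.

Each point $p$ is determined before its batch is drawn. For large $C_0$, there are at most $N$ batches, so a union bound completes the proof. ∎

With $\mu=s/d$, Theorem 3.4 gives Theorem 2.2(a).

## 4 Lower Bound

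We construct $n$ coefficients, all known to the method, and hide only their probabilities. A constant fraction of these scenarios influences the optimal control, whereas each batch reveals only a bounded number of new ones on average.

Let $\mathcal D_0=(\frac14,\frac34)^d$. Fix $q_0\in C_c^\infty(\mathcal D)$ with $q_0(x)=c_0x_1$ on $\mathcal D_0$, where $c_0>0$ is so small that $\|\Delta q_0\|\le1$. We use
$$g=-\Delta q_0,\qquad U_{\rm ad}=\{u:\|u\|\le1,\ \langle u,q_0\rangle=0\}.$$

### 4.1 Coefficients with prescribed adjoint states

**Lemma 4.1.** *Let $n\ge2$ be a power of two. There are smooth $a_1,\dots,a_n\in\mathcal A_s$, functions $\omega_i\perp q_0$, and a number $\gamma\in[c_dn^{-\mu},1]$ such that $S_{a_i}g=q_0-\omega_i$ and*
$$\Big\|\sum_i\pi_i\omega_i\Big\|^2=\gamma^2\Big(\sum_i\pi_i^2-\frac1n\Big),\qquad\sum_i\langle\omega_i,e\rangle^2\le\gamma^2\|e\|^2\tag{4.1}$$
*for all probability vectors $\pi$ and all $e\in U$. Here $\mu=s/d$, and $c_d>0$ depends only on $d$.*

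*Proof.* Choose a nonzero $\chi\in C_c^\infty(0,1)$ with $\int_0^1\chi(t)t^{d+1}\,\mathrm dt=0$. For small $\kappa>0$, put $f_\pm=1\pm\kappa\chi$ and
$$a_\pm(t)=\exp\int_t^1\frac{t'f_\pm''(t')+(d+1)f_\pm'(t')}{f_\pm(t')+t'f_\pm'(t')}\,\mathrm dt'.$$
For radial functions $a$ and $f$, with $t=|x|$,
$$\nabla\cdot\big(a\nabla(fx_1)\big)=\frac{x_1}t\Big[a\big(tf''+(d+1)f'\big)+a'(f+tf')\Big].$$
This expression vanishes for $(a,f)=(a_\pm,f_\pm)$. The function $a_\pm$ is constant near $0$ and equals one near $1$. It satisfies $|a_\pm-1|+|a_\pm'|=O(\kappa)$.

Let $h=1/(4\lceil n^{1/d}\rceil)$, and place disjoint balls of radius $h$ in $\mathcal D_0$, with centers $x^{(2)},\dots,x^{(n)}$. Set $\kappa=\kappa_0h^{s-1}$ with a small constant $\kappa_0$, and define
$$\psi_j(x)=c_0\kappa\,\chi\big(|x-x^{(j)}|/h\big)\,\big(x_1-x_1^{(j)}\big).$$
These functions have disjoint supports and a common squared norm, equal to a constant times $\kappa^2h^{d+2}$. They are orthogonal to $q_0$ by symmetry and the moment condition on $\chi$.

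Let $\mathsf H$ be a Hadamard matrix of order $n$ whose first column consists of ones. In the $j$-th ball, let $a_i(x)=a_\pm(|x-x^{(j)}|/h)$, with the sign of $\mathsf H_{ij}$. Elsewhere, let $a_i=1$. For small $\kappa_0$, we have $a_i\in\mathcal A_s$.

Since $g$ vanishes on $\mathcal D_0$, the identity above gives
$$S_{a_i}g=q_0+\sum_{j\ge2}\mathsf H_{ij}\psi_j .$$
Take $\omega_i=-\sum_{j\ge2}\mathsf H_{ij}\psi_j$ and $\gamma^2=n\|\psi_2\|^2$. Then (4.1) follows from the orthogonality of $\mathsf H/\sqrt n$. Finally, $\gamma$ is comparable to $\kappa_0h^s$, which gives the stated bounds. ∎

### 4.2 Hidden probabilities

Let
$$\bar c=\frac{\gamma^2}{2(1+\lambda)n}.$$
For offsets $c_1,\dots,c_n\in[0,\bar c]$, give $a_i$ a probability proportional to $e^{\theta c_i}$. For $u\in U_{\rm ad}$, Lemma 4.1 yields
$$\Phi(a_i,u)=\tfrac12\|g\|^2+X_i(u),\qquad X_i(u)=\langle\omega_i,u\rangle+\tfrac12\|S_{a_i}u\|^2 .$$
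With $F(X)=\theta^{-1}\log\sum_ie^{\theta(X_i+c_i)}$, we thus have
$$\mathcal J(u)=F(X(u))-F(0)+\tfrac12\|g\|^2+\tfrac\lambda2\|u\|^2.\tag{4.2}$$
We first show that an accurate control predicts many differences of offsets. Put $t_0=10^{-5}$.

**Lemma 4.2.** *There is $c_\lambda>0$ with the following property. Suppose that $n\ge1/t_0$ and $\log(2n)/\theta\le\bar c/n$. If $\hat u\in U_{\rm ad}$ and $\|\hat u-u^\star\|\le c_\lambda\sqrt{\bar c}$, then there is a set of at least $3n/32$ indices in which every pair satisfies*
$$|X_i(\hat u)+c_i-X_j(\hat u)-c_j|\le5t_0\bar c.\tag{4.3}$$

*Proof.* Let $\pi$ be the probability vector of $\pi_{u^\star}$, and put $\omega=\sum_i\pi_i\omega_i$. Recall that $F(X)$ is the maximum over probability vectors $\nu$ of
$$\sum_i\nu_i(X_i+c_i)-\theta^{-1}\sum_i\nu_i\log\nu_i .$$
For $X=X(u^\star)$, the maximum is attained at $\pi$. Testing with the uniform vector and using $\sum_i\omega_i=0$, which follows from (4.1), gives $F(X(u^\star))\ge\theta^{-1}\log n$.

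The convex function $\sum_i\pi_iX_i(u)+\frac\lambda2\|u\|^2$ satisfies the same optimality condition at $u^\star$ as $\mathcal J$. Hence $u^\star$ minimizes it over $U_{\rm ad}$. Comparison with $-\omega/(1+\lambda)\in U_{\rm ad}$ gives
$$F(X(u^\star))+\frac\lambda2\|u^\star\|^2\le-\frac{\|\omega\|^2}{2(1+\lambda)}+\bar c+\frac{\log n}\theta .$$
It follows that $\|u^\star\|^2\le2\bar c/\lambda$ and $\|\omega\|^2\le\gamma^2/n$. By (4.1), $\sum_i\pi_i^2\le2/n$.

The indices with $\pi_i\ge1/(2n)$ carry mass at least $1/2$. By the Cauchy–Schwarz inequality, there are at least $n/8$ of them. For these indices, the numbers $X_i(u^\star)+c_i$ differ by at most $\log(2n)/\theta\le t_0\bar c$.

With $e=\hat u-u^\star$, we have
$$|X_i(\hat u)-X_i(u^\star)|\le|\langle\omega_i,e\rangle|+\|e\|\big(\|u^\star\|+\|e\|/2\big).$$
For small $c_\lambda$, the last term is at most $t_0\bar c$. By (4.1), the first term exceeds $t_0\bar c$ for at most $2(1+\lambda)c_\lambda^2n/t_0^2$ indices. This number is at most $n/32$ for small $c_\lambda$. Removing those indices proves the claim. ∎

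Now draw the offsets independently and uniformly from $[0,\bar c]$, and fix $\Delta>0$. A *window query* $X\in\mathbb R^n$ reveals the pairs $(i,c_i)$ for all $i$ in
$$I(X)=\{i:X_i+c_i\ge\max_j(X_j+c_j)-\Delta\}.$$

**Lemma 4.3.** *Let $n\ge3$, and let a randomized method make $T'$ adaptive window queries and output $\hat u\in U_{\rm ad}$.*

*(a) The expected number of revealed indices is at most $T'(1+n\Delta/\bar c)$.*

*(b) For $i\ne j$, the probability that neither index is revealed and (4.3) holds is at most $10t_0$.*

*Proof.* Fix the internal randomness of the method. Fix also $i$ and all offsets except $c_i$. Consider the run in which the oracle ignores index $i$. Its queries $X^t$ and maxima $M^t=\max_{j\ne i}(X_j^t+c_j)$ do not depend on $c_i$. The true run agrees with this run until $i$ is first revealed.

If $i$ is first revealed at time $t$ without being the strict maximizer, then
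$$c_i\in[M^t-X_i^t-\Delta,\ M^t-X_i^t].$$
The union of these intervals has probability at most $T'\Delta/\bar c$. Each query has at most one strict maximizer, so summing over $i$ proves (a).

For (b), let the oracle ignore both $i$ and $j$. The output of this run is independent of $(c_i,c_j)$, and it equals $\hat u$ whenever neither index is revealed. For a fixed output, (4.3) confines $c_i-c_j$ to an interval of length $10t_0\bar c$. This event has probability at most $10t_0$. ∎

### 4.3 Proof of Theorem 2.2(b)

Set $\Delta=10\log N/\theta$. Let $n$ be the largest power of two not exceeding $c'K$, where $c'\in(0,\frac12]$ is a small constant. If there is no such $n$, or if $n<10^5$, the assertion is trivial for small $c$.

Otherwise, the definition of $K$ gives $n\le\theta\le N$. Moreover, $\bar c\gtrsim n^{-1-2\mu}$ by Lemma 4.1. For small $c'$, the two terms in the definition of $K$ therefore ensure
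$$n\Delta\le\bar c,\qquad\varepsilon\le c_\lambda\sqrt{\bar c}.$$
In particular, $\log(2n)/\theta\le\Delta\le\bar c/n$, so Lemma 4.2 applies.

Consider a method with $T$ batches, where $T+1\le n/1000$. Projecting its output onto $U_{\rm ad}$ does not increase the error. We simulate the method with one window query at $0$, and one at $X(v)$ for each batch at $v$.

Let $\widehat F(X)$ be $F(X)$ with the sum restricted to $I(X)$. Then
$$0\le F(X)-\widehat F(X)\le ne^{-\theta\Delta}\le N^{-9}.$$
Replacing $F$ by $\widehat F$ in (4.2) gives an admissible value $\widehat{\mathcal J}$ that depends only on revealed data. We let the batches return this value.

In the simulation, the samples are drawn from $\pi_v$ conditioned on $I(X(v))$, which also depends only on revealed data. The omitted mass is at most $N^{-9}$. Thus the simulation and the true run can be coupled to agree except with probability $TN^{-8}\le1/128$.

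By Lemma 4.3(a), the simulation reveals at most $2(T+1)$ indices on average. It reveals more than $n/32$ indices with probability at most $0.064$.

Suppose that it reveals at most $n/32$ indices and attains accuracy $\varepsilon$. By Lemma 4.2, at least $n/16$ unrevealed indices satisfy (4.3) pairwise. They form at least $n^2/512$ ordered pairs. By Lemma 4.3(b), the expected number of such pairs is at most $10t_0n^2$. Markov's inequality bounds the probability of this event by $5120t_0<0.052$.

The success probability, averaged over the offsets, is therefore less than $1/128+0.064+0.052<1/2$. So the method fails for some law. Every successful method has $T+1>n/1000\ge c'K/2000$. ∎

The lower bound also covers methods that see only averaged quantities, such as the gradient estimates in [1].

**Corollary 4.4.** *Let $g$ and $U_{\rm ad}$ be as above. Suppose that a method accesses the law only through values and gradients of $\mathcal J$ on $U_{\rm ad}$, and attains accuracy $\varepsilon$ for every law on $\mathcal A_s$ whenever their errors are at most $\delta\le1$. Then it needs at least $cK(\theta,N,\varepsilon)-1$ evaluations, where $N=\lceil400\,\theta/\delta^2\rceil$.*

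*Proof.* Since $cK\le\theta$, we may assume that there are at most $\theta$ evaluations. Replace each by a batch, and estimate the gradient using the sample mean of the adjoint states. The mean square error is at most $4/N$. By Chebyshev's inequality, all errors are at most $\delta$ with probability at least $0.99$. Theorem 2.2(b) now applies. ∎

## 5 Outlook and Conclusion

We have determined the number of batches for entropic-risk control of diffusion problems up to constant factors. In three dimensions with Lipschitz coefficients, it is of order
$$1+\min\big\{(\theta/\log N)^{3/10},\ \varepsilon^{-6/7}\big\}.$$
The smoothing property of the PDE reduces the exponent of $\theta$ below the value $1/2$ of accelerated gradient descent. Perfect importance sampling cannot remove this dependence. Larger batches help only logarithmically: in the regime governed by $\theta$, raising $N$ to a fixed power saves a constant factor.

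The results count batches and do not bound the total work. The method of Section 3 assumes an exact sampler for the tilted law. It also stores each batch and solves convex subproblems that involve further PDE solves. Whether the same count can be reached with the one-pass accumulation and multilevel sampling of [1] is left open.

The lower bound is a worst case over laws, and its hard instances contain very rare scenarios. A fixed Karhunen–Loève model may require fewer steps, and so may a method that uses the law explicitly. Finding the optimal exponent in terms of the decay of such an expansion is a natural next problem.
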